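# Uniform error estimates and an obstruction for Runge–Kutta schemes of optimal control problems near index 1 DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Index 1 differential–algebraic equations (DAEs) often arise from stiff systems by setting small time constants to zero. We show that error estimates for Runge–Kutta discretizations of optimal control problems do not, in general, remain uniform when these constants are restored. A single scalar linear-quadratic problem, coercive uniformly in its time constant $\varepsilon$, defeats every consistent scheme with positive weights and independent stage controls: on each sufficiently fine equidistant mesh, the discrete problem is unbounded below for some $\varepsilon$. We then prove that a jump penalty in the objective repairs the Radau IIA schemes with any number $s$ of stages. This result covers nonlinear problems with convex control constraints, algebraic equations, and several time scales, under smoothness, Lyapunov-type stability, and coercivity assumptions. On every mesh that resolves the solution, the maximum errors of state, control, and multiplier are bounded by a best approximation error, with constants independent of the time scales and step size ratios. If the solution has only exponential boundary layers, an explicit mesh yields uniform order $s$ for these variables and order $2s-1$ for the objective value.

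**Keywords** Optimal control · Differential–algebraic equation · Singular perturbation · Runge–Kutta schemes · Uniform convergence

**Mathematics Subject Classification** 49M25 · 49K40 · 65L04 · 65L06 · 65L80

## 1 Introduction

Many algebraic equations in process engineering and circuit models describe fast dynamics whose time constants have been neglected. A discretization should be reliable whether or not this simplification is made. For initial value problems, Hairer et al. [13] showed that the behavior of Runge–Kutta schemes on DAEs governs their error on the neighboring stiff systems. We investigate the corresponding question in optimal control, where the discretization must also preserve a second order sufficient condition.

For problems with ordinary differential equations, Runge–Kutta schemes were analyzed by Hager [12], Dontchev et al. [10], and Bonnans and Laurent-Varin [5], and discontinuous Galerkin methods by Choi and Choi [7]. Martens and Gerdts [23, 24] treated the implicit Euler scheme for DAEs of index 1 and 2. Our starting point is the work of Martens [22], who obtained Runge–Kutta error estimates up to order three for index 1 DAEs. All these estimates concern a fixed equation, and their constants are not controlled as a time constant tends to zero.

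Schemes for stiff control problems were studied by Herty et al. [16] and Lang and Schmitt [19]. Roos and Reibiger [27] proved parameter-uniform estimates for the optimality system of a linear convection–diffusion problem. It has also been observed that optimization can exploit integration errors. Li et al. [20] found that a common discretization fails for a singularly perturbed model problem with a derivative in the objective, and proposed an exponential-type scheme. Harzer et al. [15] suppress spurious minimizers in numerical examples by penalizing an embedded error estimator, and Neuenhofen and Kerrigan [25] replace the collocation equations by a residual penalty. The penalty used below is closest to that of [15] and to interior penalty methods [1]. We are not aware of an earlier obstruction valid for all schemes with positive weights, or of uniform high order estimates for nonconvex problems of the following generality.

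We study the problem

$$
\text{Minimize}\quad \varphi(Ez(1))+\int_0^1 f_0(t,z(t),u(t))\,dt \tag{OCP}
$$

$$
\text{subject to}\quad \tfrac{d}{dt}Ez(t)=F(t,z(t),u(t)),\qquad Ez(0)=Ez^0,\qquad u(t)\in U, \tag{1}
$$

where $z(t)\in\mathbb R^n$, the set $U\subset\mathbb R^{n_u}$ is closed and convex, and

$$E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n),\qquad 1\ge\varepsilon_1\ge\dots\ge\varepsilon_n\ge0 .$$

The model case is $z=(x,y)$ with

$$\dot x=f(t,x,y,u),\qquad \varepsilon\dot y=g(t,x,y,u),\qquad 0\le\varepsilon\le1. \tag{2}$$

For a mesh $0=t_0<\dots<t_N=1$ let $I_i=(t_i,t_{i+1}]$, $h_i=|I_i|$, and $h=\max_i h_i$. Given Runge–Kutta coefficients $A=(a_{jk})$, $b$, $c$, we put $t_i^j=t_i+c_jh_i$ and $F_i^j=F(t_i^j,z_i^j,u_i^j)$. The discrete problem, with unknowns $Ez_i$, $z_i^j$, $u_i^j$, is

$$
\text{Minimize}\quad \varphi(Ez_N)+\sum_{i=0}^{N-1}h_i\sum_{j=1}^s b_jf_0(t_i^j,z_i^j,u_i^j) \tag{DOCP}
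$$

$$
\begin{aligned}
\text{subject to}\quad Ez_i^j&=Ez_i+h_i\sum_{k=1}^s a_{jk}F_i^k,& u_i^j&\in U,\\
Ez_{i+1}&=Ez_i+h_i\sum_{j=1}^s b_jF_i^j,& Ez_0&=Ez^0 .
\end{aligned}\tag{3}
$$

**Remark 1** If $A$ is invertible and $\varepsilon=0$ in (2), then (3) imposes $g=0$ at every stage and does not couple the values of $y$ across steps. This is the scheme of [22], in which the algebraic variable is discretized like a control.

We prove two results. First, no consistent scheme with positive weights converges uniformly in $E$ on equidistant meshes, even for a fixed scalar problem with uniform coercivity (Theorem 3). Neither a higher order nor a stronger stability property helps.

Second, one additional term removes this defect for the Radau IIA schemes. Let $z_i^+$ be the value at $t_i$ of the polynomial of degree less than $s$ through the stage values $z_i^1,\dots,z_i^s$. We denote by $(\mathrm{DOCP}_\kappa)$ the Radau IIA problem with

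$$\frac\kappa2\sum_{i=0}^{N-1}(z_i^+-z_i)^\top E\,(z_i^+-z_i) \tag{4}$$

added to the objective. Under the assumptions of Sect. 3, a fixed, sufficiently large $\kappa$ gives maximum norm estimates that are uniform in $E$ (Theorem 1 and Corollary 2).

Section 2 contains the necessary conditions, and Sect. 3 the assumptions and results. Stability is established in Sect. 4, and Theorem 1 is proved in Sect. 5. Section 6 treats the scalar example, and Sect. 7 concludes. The approximation estimates for layer-adapted meshes are in Appendix 1.

**Notation** We write $|\cdot|$ for the Euclidean and spectral norms, $|v|_E^2=v^\top Ev$, and $\|\cdot\|_{p,W}$ for the norm of $L_p(W)$, omitting $W=(0,1)$. The normal cone of $U$ is $N_U$; it is empty outside $U$. Square brackets, as in $F_z[t]$, denote evaluation along the reference solution. Generic constants $\Gamma,\Gamma_1,\dots$ never depend on $E$ or the mesh.

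## 2 Necessary conditions

With $\mathcal H(t,z,u,\lambda)=f_0(t,z,u)+\lambda^\top F(t,z,u)$, the necessary conditions for (OCP) are

$$\tfrac d{dt}E\lambda=-\nabla_z\mathcal H,\qquad E\lambda(1)=E\nabla\varphi(Ez(1)),\qquad -\nabla_u\mathcal H\in N_U(u). \tag{5}$$

To derive their discrete counterparts, we use the well-known Galerkin form of the Radau IIA schemes (cf. [21]). These are collocation methods with $0<c_1<\dots<c_s=1$ and $b_j=a_{sj}>0$. The quadrature

$$Q_h(\phi)=\sum_{i,j}h_ib_j\phi(t_i^j)$$

is exact for piecewise polynomials of degree $2s-2$ (cf. [14, Sect. IV.5]).

Let $\mathcal V$ consist of the functions, with values of the appropriate dimension, that are polynomials of degree less than $s$ on each $I_i$. We identify them with their values at the nodes $t_i^j$ and denote interpolation into $\mathcal V$ by $\mathcal I$. On $\mathcal V$, the form $\langle v,q\rangle=Q_h(v^\top q)$ is the $L_2$ inner product.

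After a translation of $z$ we may take $z^0=0$. For $v\in\mathcal V$ let $v_i^\pm$ be the one-sided limits at $t_i$, with $v_0^-=0$, and put

$$[v]_i=v_i^+-v_i^-,\qquad \mathcal J(v,q)=\sum_{i=0}^{N-1}[v]_i^\top E\,[q]_i .$$

The continuous function

$$v^c(t)=v(t)-[v]_i\prod_{j=1}^s\Big(1-\frac{t-t_i}{c_jh_i}\Big),\qquad t\in I_i, \tag{6}$$

agrees with $v$ at the nodes. Define $Dv=\frac d{dt}v^c\in\mathcal V$. Integration by parts and the exactness of $Q_h$ give

$$\langle Dv,q\rangle=\sum_{i=0}^{N-1}\Big(\int_{I_i}\dot v^\top q\,dt+[v]_i^\top q_i^+\Big),\qquad v,q\in\mathcal V. \tag{7}$$

The equations in (3) are equivalent to $EDz=\mathcal IF(\cdot,z,u)$. Hence $(\mathrm{DOCP}_\kappa)$ has the Lagrangian

$$\mathcal L_h(w)=\varphi(Ez(1))+\tfrac\kappa2\mathcal J(z,z)+Q_h(\mathcal H(\cdot,w))-\langle EDz,\lambda\rangle,\qquad w=(z,u,\lambda)\in\mathcal V,$$

and the Karush–Kuhn–Tucker (KKT) system

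$$
\begin{aligned}
EDz&=\mathcal IF(\cdot,z,u),\\
\langle EDv,\lambda\rangle&=\langle\nabla_z\mathcal H(\cdot,w),v\rangle+\nabla\varphi(Ez(1))^\top Ev(1)+\kappa\mathcal J(z,v)\quad\text{for all }v\in\mathcal V,\\
-\nabla_u\mathcal H(\cdot,w)&\in N_U(u)\quad\text{at all nodes.}
\end{aligned}\tag{8}
$$

## 3 Assumptions and main theorems

We fix $\gamma,\rho,L>0$ and assume the following.

*(Smoothness)* The system (1), (5) has a continuous solution $\hat w=(\hat z,\hat u,\hat\lambda)$ with $E\hat z,E\hat\lambda\in C^1$ and $\|\hat\lambda\|_\infty\le L$. On the tube $|(z,u)-(\hat z(t),\hat u(t))|<\rho$, the functions $F,f_0$ and their first two derivatives with respect to $(z,u)$ are bounded by $L$ and Lipschitz continuous in $(t,z,u)$ with constant $L$. The same holds for $\varphi$ and its first two derivatives on the ball of radius $\rho$ about $E\hat z(1)$.

*(Stability)* There is a matrix function $X$, bounded by $L$ and Lipschitz continuous with constant $L$, such that $EX(t)=X(t)E$ is symmetric, $EX(t)\succeq\gamma E$, and

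$$(X(t)v)^\top F_z[t]v\le L|v|_E^2-\gamma|v|^2\qquad\text{for all }t\in[0,1],\ v\in\mathbb R^n .$$

*(Coercivity)* The quadratic form

$$\mathcal P(z,u)=(Ez(1))^\top\nabla^2\varphi[1]\,Ez(1)+\int_0^1\begin{pmatrix}z\\u\end{pmatrix}^{\!\top}\nabla^2_{(z,u)}\mathcal H[t]\begin{pmatrix}z\\u\end{pmatrix}dt$$

satisfies $\mathcal P(z,u)\ge\gamma\|u\|_2^2$ for all $z,u\in L_2$ with $Ez\in W_{1,2}$ and

$$\tfrac d{dt}Ez=F_z[t]z+F_u[t]u,\qquad Ez(0)=0. \tag{9}$$

**Remark 2** (i) For (2) with $\varepsilon=0$, stability holds if $g_y[\cdot]$ is non-singular and Lipschitz continuous: take $X=\operatorname{diag}(I,-g_y[\cdot])$. Thus the index 1, smoothness, and coercivity assumptions of [22] imply ours.

(ii) For $\varepsilon\in[0,1]$, stability holds with $X=I$ if $g_y[t]+g_y[t]^\top$ is uniformly negative definite, as in [13]. If $g_y[\cdot]$ is uniformly Hurwitz and uniformly Lipschitz continuous, one can take $X=\operatorname{diag}(I,X_2)$ with $X_2g_y+g_y^\top X_2=-I$.

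(iii) No bound on derivatives of $\hat w$ is required, so layers are admitted.

Let $\Phi=(\hat w,F[\cdot],\nabla_z\mathcal H[\cdot],f_0[\cdot])$. We measure the quality of a mesh by $\delta_0=1$ and

$$\delta_k=\max_i\ \inf\{\|\Phi-q\|_{\infty,I_i}: q\text{ a polynomial of degree}<k\},\qquad k\ge1 .$$

The proximity of step sizes to time constants is measured by

$$\theta=\max_{i,\ \ell:\,\varepsilon_\ell>0}\min\Big\{\frac{h_i}{\varepsilon_\ell},\ \frac{\varepsilon_\ell}{h_i}+\frac{\varepsilon_\ell}{h_{i-1}}\Big\},$$

where $h_{-1}=\infty$, and $\theta=0$ if $E=0$. Let $\hat C$ be the objective value of $(\hat z,\hat u)$.

**Theorem 1** *Let $s\ge1$, and let smoothness, stability, and coercivity hold. There is a number $\kappa_0$, depending only on $s,n,n_u,\gamma,\rho,L$, with the following property. For each $\kappa\ge\kappa_0$ there are $\eta,\Gamma>0$, depending only on these quantities and $\kappa$, such that on every mesh with $h+\delta_1\le\eta$ the problem $(\mathrm{DOCP}_\kappa)$ has a strict local minimizer $(z_h,u_h)$. Its multiplier $\lambda_h$ and objective value $C_h$ satisfy*

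$$\|\hat z-z_h\|_\infty+\|\hat u-u_h\|_\infty+\|\hat\lambda-\lambda_h\|_\infty\le\Gamma\delta_s, \tag{10}$$

$$|\hat C-C_h|\le\Gamma\Big(N\delta_s^2+\sum_{k=0}^{s-1}\delta_k\delta_{2s-1-k}\Big). \tag{11}$$

*The same conclusions hold for each $\kappa\ge0$ under either of the following additional conditions:*

*(a) $\theta\le\eta$.*

*(b) $\nabla^2\varphi[1]\succeq0$ and $\nabla^2_{(z,u)}\mathcal H[t]\succeq\operatorname{diag}(0,\gamma I)$ for all $t$.*

Since the step size ratios are unrestricted, Theorem 1 applies to strongly graded meshes. The hypothesis (12) below describes the usual boundary layer structure (cf. [18]), and the mesh is of Bakhvalov type [4].

**Corollary 2** *In addition to the three assumptions, let $\beta>0$ and*

$$|\Phi^{(k)}(t)|\le L\Big(1+\sum_{\varepsilon_\ell>0}\varepsilon_\ell^{-k}\big(e^{-\beta t/\varepsilon_\ell}+e^{-\beta(1-t)/\varepsilon_\ell}\big)\Big),\qquad k=1,\dots,2s-1. \tag{12}$$

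*With $\beta'=\beta/(2s-1)$, choose the mesh so that*

$$\mu(t)=1+\sum_{\varepsilon_\ell>0}\varepsilon_\ell^{-1}\big(e^{-\beta't/\varepsilon_\ell}+e^{-\beta'(1-t)/\varepsilon_\ell}\big)$$

*has the same integral over every $I_i$. Then, for $\kappa\ge\kappa_0$ and $N\ge N_0$, the errors in (10) and (11) are at most $\Gamma N^{-s}$ and $\Gamma N^{-(2s-1)}$, respectively. The constants $N_0$ and $\Gamma$ are independent of $E$.*

To see that unmodified schemes do not suffice, fix $\vartheta\ge10$ and $y^0\in\mathbb R$, put $p(t)=-\vartheta\cos(3\pi t/2)$, and consider

$$\text{Minimize}\quad\frac12\int_0^1u^2+2p(t)\,y\,(u-y)\,dt\quad\text{subject to}\quad\varepsilon\dot y=u-y,\quad \varepsilon y(0)=\varepsilon y^0. \tag{P$_\varepsilon$}$$

**Theorem 3** *For $0\le\varepsilon\le1/(10\vartheta)$, the problem $(\mathrm P_\varepsilon)$ has a unique solution. It satisfies smoothness, stability, coercivity, and (12) with constants independent of $\varepsilon$. Nevertheless, (DOCP) is unbounded below and has no local minimizer in each of the following situations.*

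*(i) The scheme is any Runge–Kutta scheme with $b_j>0$ and $\sum_jb_j=1$, the mesh is equidistant, $N$ is sufficiently large, and $\varepsilon=\varepsilon_N$. Here $0<\varepsilon_N=O(1/N)$ is a suitable sequence depending on the scheme.*

*(ii) The scheme is Radau IIA, $\vartheta\ge2s^2+9$, $0<N\varepsilon\le2/9$, and every mesh interval meeting $(0,\varepsilon)$ has length at most $\varepsilon$.*

For Radau IIA, the proof of (i) gives $\varepsilon_N=\mathrm{const}\cdot h$. On equidistant meshes, the range $\varepsilon\asymp h$ is exactly the one excluded by condition (a) of Theorem 1. Part (ii) shows that resolving the initial layer makes matters worse: the failure then occurs for all sufficiently small $\varepsilon$.

## 4 Stability of the linearized problem

In Sects. 4 and 5 the hypotheses of Theorem 1 are in force, and $\eta$ is decreased whenever necessary. Derivatives without arguments are evaluated along $\hat w$. We freely use the equivalence of norms for polynomials of fixed degree, scaled to $I_i$.

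On $\mathcal V$ we introduce the norm

$$\|v\|_{\mathcal V}^2=\|v\|_2^2+\sup_t|v(t)|_E^2+\mathcal J(v,v),$$

its dual norm $\|\cdot\|_*$, and the forms

$$
\begin{aligned}
\mathcal A(v,q)&=\langle EDv-F_zv,q\rangle,\\
\mathcal P_h(z,u;v,u')&=(Ez(1))^\top\nabla^2\varphi\,Ev(1)+\big\langle\nabla^2_{(z,u)}\mathcal H\,(z,u),(v,u')\big\rangle+\kappa\mathcal J(z,v).
\end{aligned}
$$

The form $\mathcal P_h$ is bounded with respect to $\|z\|_{\mathcal V}+\|u\|_2$, uniformly in $E$ and the mesh.

**Lemma 1** *For every linear functional $\varrho$ on $\mathcal V$, the equations $\mathcal A(v,\cdot)=\varrho$ and $\mathcal A(\cdot,q)=\varrho$ have unique solutions, and $\|v\|_{\mathcal V}+\|q\|_{\mathcal V}\le\Gamma\|\varrho\|_*$.*

*Proof* Let $\mathcal A(v,\cdot)=\varrho$ and $K=\|\varrho\|_*\|v\|_{\mathcal V}$. As is standard for discontinuous Galerkin methods (cf. [28, Chap. 12]), we first test with $(t-t_i)\dot v$ on $I_i$, extended by zero. This function has norm at most $\Gamma\|v\|_{\mathcal V}$, so (7) yields

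$$\sup_{I_i}|v-v_{i+1}^-|_E^2\le\Gamma\int_{I_i}(t-t_i)|\dot v|_E^2\,dt\le\Gamma\big(K+\|v\|_{2,I_i}^2\big). \tag{13}$$

Next, let $q=X(t_i)v$ on $I_i$ for $i<m$, and $q=0$ elsewhere. Since $X$ is Lipschitz continuous and commutes with $E$, we have $\|q\|_{\mathcal V}\le\Gamma\|v\|_{\mathcal V}$. With $P_i=EX(t_i)$, formula (7) gives

$$2\langle EDv,q\rangle=\sum_{i<m}\big(|v_{i+1}^-|_{P_i}^2-|v_i^-|_{P_i}^2+|[v]_i|_{P_i}^2\big),$$

where $P_i\succeq\gamma E$ and $P_{i+1}-P_i\preceq Lh_iE$. The stability assumption gives

$$-\langle F_zv,q\rangle\ge(\gamma-\Gamma h)\|v\|_{2,(0,t_m)}^2-L\int_0^{t_m}|v|_E^2\,dt .$$

We estimate the last integral by (13). For small $h$ it follows that

$$|v_m^-|_E^2+\sum_{i<m}|[v]_i|_E^2+\|v\|_{2,(0,t_m)}^2\le\Gamma K+\Gamma\sum_{i<m}h_i|v_{i+1}^-|_E^2 .$$

The discrete Gronwall lemma and (13) imply $\|v\|_{\mathcal V}^2\le\Gamma K$. As $\mathcal V$ is finite-dimensional, $v\mapsto\mathcal A(v,\cdot)$ is invertible with inverse bounded by $\Gamma$. The same then holds for its transpose. □

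The next lemma is the only place where a large $\kappa$ is needed. As in the analysis of interior penalty methods (cf. [17]), we compare a discontinuous function with a conforming one. Here the correction is adapted to each time constant.

**Lemma 2** *If $v,u\in\mathcal V$ and $\mathcal A(v,\cdot)=\langle F_uu,\cdot\rangle$, then $\mathcal P_h(v,u;v,u)\ge\frac\gamma2\|u\|_2^2$.*

*Proof* Under condition (b) the assertion is immediate. For the other cases put $J=\mathcal J(v,v)$. The constants in this proof do not depend on $\kappa$. By Lemma 1 and the equation,

$$\|v\|_{\mathcal V}+\|EDv\|_2\le\Gamma\|u\|_2 . \tag{14}$$

Define the $\ell$-th component of a function $\check v$ on $I_i$ by

$$
\check v_\ell=\begin{cases}
v_\ell,&\varepsilon_\ell=0,\\
v_\ell-[v_\ell]_i\max\{0,1-(t-t_i)/\varepsilon_\ell\},&0<\varepsilon_\ell<h_i,\\
v_\ell^c,&h_i\le\varepsilon_\ell .
\end{cases}
$$

Then $E\check v\in W_{1,2}$, $E\check v(0)=0$, and $E\check v(1)=Ev(1)$. In the second case, the functions $\check v_\ell-v_\ell$ and $\varepsilon_\ell\frac d{dt}(\check v_\ell-v_\ell)$ have squared $L_2(I_i)$ norms at most $\varepsilon_\ell[v_\ell]_i^2$. Moreover, by (6),

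$$\|\varepsilon_\ell(Dv_\ell-\dot v_\ell)\|_{2,I_i}^2\le\Gamma\varepsilon_\ell^2h_i^{-1}[v_\ell]_i^2\le\Gamma\varepsilon_\ell[v_\ell]_i^2 .$$

In the third case, $\frac d{dt}\check v_\ell=Dv_\ell$ and $\|\check v_\ell-v_\ell\|_{2,I_i}^2\le\Gamma h_i[v_\ell]_i^2\le\Gamma\varepsilon_\ell[v_\ell]_i^2$. Summation gives

$$\|\check v-v\|_2^2+\|\tfrac d{dt}E\check v-EDv\|_2^2\le\Gamma J. \tag{15}$$

Each of the coefficients $M=F_z,F_u,\nabla^2_{(z,u)}\mathcal H$ varies by at most $\Gamma\eta$ on $I_i$. Hence

$$\|\mathcal I(Mq)-Mq\|_2\le\Gamma\eta\|q\|_2,\qquad q\in\mathcal V. \tag{16}$$

By (14)–(16), the pair $(\check v,u)$ satisfies (9) up to a residual of $L_2$ norm at most $\Gamma\zeta$, where $\zeta=J^{1/2}+\eta\|u\|_2$.

The matrix $X$ leaves $\ker E$ invariant, so stability implies that the diagonal block of $F_z$ belonging to $\ker E$ is invertible. Therefore $\frac d{dt}Ez=F_zz+r$, $Ez(0)=0$ is solvable for every $r\in L_2$. Its solution satisfies

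$$\tfrac d{dt}(z^\top EXz)\le3L|z|_E^2-2\gamma|z|^2+2L|z||r|,$$

and Gronwall's lemma gives $\|z\|_2+|Ez(1)|\le\Gamma\|r\|_2$.

Now let $z$ solve (9). Applying this bound to $z-\check v$ and using (15), we get $\|z-v\|_2+|E(z-v)(1)|\le\Gamma\zeta$. Coercivity, (14), and (16) then imply

$$\mathcal P_h(v,u;v,u)\ge\gamma\|u\|_2^2-\Gamma_1\|u\|_2\big(J^{1/2}+\eta\|u\|_2\big)+\kappa J. \tag{17}$$

By Young's inequality, the assertion follows for $\kappa\ge\kappa_0:=\Gamma_1^2/\gamma$ and $\Gamma_1\eta\le\gamma/4$.

It remains to consider condition (a). Taking the $s$-th derivative in (6) shows that $[v_\ell]_i^2\le\Gamma h_i\|Dv_\ell\|_{2,I_i}^2$. We also have

$$[v_\ell]_i^2\le\Gamma\big(h_i^{-1}\|v_\ell\|_{2,I_i}^2+h_{i-1}^{-1}\|v_\ell\|_{2,I_{i-1}}^2\big).$$

Choosing the appropriate bound for each $(i,\ell)$ gives $J\le\Gamma\theta(\|v\|_2^2+\|EDv\|_2^2)\le\Gamma\eta\|u\|_2^2$. Thus (17) proves the assertion for every $\kappa\ge0$. □

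**Lemma 3** *Let $(z,u,\lambda)\in\mathcal V$ and $K\ge0$. Suppose that the functionals*

$$\varrho_1(q)=\mathcal A(z,q)-\langle F_uu,q\rangle,\qquad\varrho_2(q)=\mathcal A(q,\lambda)-\mathcal P_h(z,u;q,0)$$

*have dual norms at most $K$, and that $\mathcal P_h(z,u;0,u)+\langle F_uu,\lambda\rangle\le K\|u\|_2$. Then*

$$\|z\|_{\mathcal V}+\|u\|_2+\|\lambda\|_{\mathcal V}\le\Gamma K .$$

*Proof* Let $\mathcal A(v,\cdot)=\langle F_uu,\cdot\rangle$. Lemma 1 gives $\|v\|_{\mathcal V}\le\Gamma\|u\|_2$ and $\|z-v\|_{\mathcal V}\le\Gamma K$. Since

$$\langle F_uu,\lambda\rangle=\mathcal A(v,\lambda)=\mathcal P_h(z,u;v,0)+\varrho_2(v),$$

we obtain $\mathcal P_h(z,u;v,u)\le\Gamma K\|u\|_2$, and hence $\mathcal P_h(v,u;v,u)\le\Gamma K\|u\|_2$. Lemma 2 bounds $u$, and Lemma 1 then bounds $z$ and $\lambda$. □

The nonlinear terms require stability in the maximum norm. An inverse inequality would lose the factor $(\min_ih_i)^{-1/2}$, which is unbounded on layer-adapted meshes as $\varepsilon\to0$. Instead, we localize Lemma 3, one time scale after another.

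For $r=(r_1,r_2,r_3,r_4)$ with $r_1,r_2,r_3\in\mathcal V$ and $r_4\in\mathbb R^n$, put $\|r\|=\|(r_1,r_2,r_3)\|_\infty+|r_4|$ and consider

$$\mathcal A(z,q)-\langle F_uu,q\rangle=\langle r_1,q\rangle\quad\text{for all }q\in\mathcal V, \tag{18}$$

$$\mathcal A(q,\lambda)-\mathcal P_h(z,u;q,0)=\langle r_2,q\rangle+r_4^\top Eq(1)\quad\text{for all }q\in\mathcal V, \tag{19}$$

$$-\nabla_u\mathcal H-\big(\nabla^2_{uz}\mathcal H\,z+\nabla^2_{uu}\mathcal H\,u+F_u^\top\lambda+r_3\big)\in N_U(\hat u+u)\quad\text{at all nodes.} \tag{20}$$

**Lemma 4** *The system (18)–(20) has a unique solution $\mathcal S(r)=(z,u,\lambda)$. It satisfies $\mathcal S(0)=0$ and $\|\mathcal S(r)-\mathcal S(r')\|_\infty\le\Gamma\|r-r'\|$.*

*Proof* These are the KKT conditions for minimizing

$$\tfrac12\mathcal P_h(z,u;z,u)+\langle r_2,z\rangle+r_4^\top Ez(1)+\langle\nabla_u\mathcal H+r_3,u\rangle$$

subject to (18) and $\hat u+u\in U$ at the nodes. After elimination of $z$, this problem is strongly convex by Lemma 2. Together with Lemma 1, this gives existence and uniqueness. By (5), $\mathcal S(0)=0$.

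From now on, $w=(z,u,\lambda)$ and $r$ denote differences of two solutions and of their data. They satisfy (18) and (19). By monotonicity of $N_U$,

$$u^\top\big(\nabla^2_{uz}\mathcal H\,z+\nabla^2_{uu}\mathcal H\,u+F_u^\top\lambda+r_3\big)\le0\quad\text{at every node.} \tag{21}$$

*Step 1: The induction.* A window is a union $W=I_{i_1}\cup\dots\cup I_{i_2}$ of consecutive mesh intervals. Set $\varepsilon_{n+1}=0$, and let $k_*$ be the first index with $\varepsilon_{k_*}=0$. For $k\le k_*$ let $T$ be the projection onto the components $k,\dots,n$, and put $T^\perp=I-T$. Define

$$m_i=\sup_{I_i}\big(|Tz|_E^2+|T\lambda|_E^2\big),\qquad m=\max_im_i .$$

We show for $k=1,\dots,k_*$ that

$$m\le\Gamma\varepsilon_k\|r\|^2,\qquad\|w\|_{2,W}^2\le\Gamma(\varepsilon_k+|W|)\|r\|^2\quad\text{for all windows }W. \tag{22}$$

For $k=k_*$ and $W=I_i$, the second inequality proves the lemma.

Suppose that (22) holds for all indices below $k$. Its first inequality, applied to each of them, gives

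$$\|T^\perp z\|_\infty+\|T^\perp\lambda\|_\infty\le\Gamma\|r\|. \tag{23}$$

For $k=1$ we have $T^\perp=0$, and no hypothesis is needed. Put $d_i=|T[z]_i|_E^2+|T[\lambda]_i|_E^2$ for $0<i<N$, put $d_0=d_N=0$, and define

$$\xi_i=m_i+\min\{1,\varepsilon_k/h_i\}(d_i+d_{i+1})\quad(0\le i<N),\qquad\xi_{-1}=\xi_N=0 .$$

Note that $d_i\le4m$ and $\xi_i\le9m$.

*Step 2: A local estimate.* We claim that every window satisfies

$$\max_{i_1\le i\le i_2}m_i+\sum_{i_1<i\le i_2}d_i+\|w\|_{2,W}^2\le\Gamma K_W^2,\qquad K_W^2:=\xi_{i_1-1}+\xi_{i_2+1}+(\varepsilon_k+|W|)\|r\|^2 . \tag{24}$$

Write $\tilde q=1_WTq$ for $\mathbb R^n$-valued functions, and $\tilde u=1_Wu$. We apply Lemma 3 to $\tilde w=(\tilde z,\tilde u,\tilde\lambda)$. From the corresponding $\varrho_1(q)$ and $\varrho_2(q)$ we subtract the equations (18) and (19) tested with $\tilde q$. Four kinds of terms remain.

First, there are terms $\langle\phi,\tilde q\rangle$, where $\phi$ is a combination of $r_1,r_2,T^\perp z,T^\perp\lambda$ with bounded coefficients. By (23), they are bounded by $\Gamma|W|^{1/2}\|r\|\|q\|_{\mathcal V}$.

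Second, for $k>1$ there are terms $\langle M\tilde w,T^\perp q\rangle$ with bounded $M$. We have

$$\|T^\perp q\|_{2,W}^2\le\min\{1,|W|/\varepsilon_{k-1}\}\|q\|_{\mathcal V}^2,\qquad(\varepsilon_{k-1}+|W|)\min\{1,|W|/\varepsilon_{k-1}\}\le2|W| .$$

By (22) for $k-1$, these terms obey the same bound as the first ones.

Third, there are terms at the ends of $W$. By (7), for $v,q\in\mathcal V$,

$$\langle ED\tilde v,q\rangle-\langle EDv,\tilde q\rangle=(v_{i_1}^-)^\top ETq_{i_1}^+-(v_{i_2+1}^-)^\top ETq_{i_2+1}^+=:\mathcal B(v,q),$$

where terms at $t=0$ and $t=1$ are omitted. Likewise, $\mathcal J(\tilde v,q)-\mathcal J(v,\tilde q)=\mathcal B(v,q)-\mathcal B(q,v)$. Thus every such term is a bounded multiple of $x^\top ETy$, where $x$ is a limit of $z$ or $\lambda$ and $y$ is the limit of $q$ from the opposite side. Let $I_i$ be the adjacent interval outside $W$. If $x$ is taken from $I_i$, then $|Tx|_E^2\le m_i$ and $|Ty|_E\le\|q\|_{\mathcal V}$. Otherwise $y$ is taken from $I_i$, and

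$$|Tx|_E^2\le2(m_i+d_i+d_{i+1}),\qquad|Ty|_E^2\le\Gamma\min\{1,\varepsilon_k/h_i\}\|q\|_{\mathcal V}^2 .$$

In both cases $|x^\top ETy|\le\Gamma\xi_i^{1/2}\|q\|_{\mathcal V}$.

Fourth, if $1\in W$, there is the terminal contribution

$$\big(r_4+\nabla^2\varphi\,ET^\perp z(1)\big)^\top ETq(1)-(ETz(1))^\top\nabla^2\varphi\,ET^\perp q(1).$$

Since $|ETx|\le\varepsilon_k^{1/2}|x|_E$, it is bounded by $\Gamma\varepsilon_k^{1/2}\|r\|\|q\|_{\mathcal V}$. Here we use (23) for the first summand. The second occurs only for $k>1$, when $|z(1)|_E\le\Gamma\|r\|$ is known from (22) for the index 1.

Altogether $\|\varrho_1\|_*+\|\varrho_2\|_*\le\Gamma K_W$. Summing (21) over the nodes in $W$ with the quadrature weights and using (23), we also get

$$\mathcal P_h(\tilde z,\tilde u;0,\tilde u)+\langle F_u\tilde u,\tilde\lambda\rangle\le\Gamma K_W\|\tilde u\|_2 .$$

Lemma 3 and (23) now give (24).

*Step 3: Choice of the windows.* If $\varepsilon_k=0$, then $m$ and all $\xi_i$ vanish, and (24) is (22). Let $\varepsilon_k>0$. Since $h_im_i\le\Gamma\varepsilon_k\|w\|_{2,I_i}^2$, estimate (24) implies

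$$\sum_{i=i_1}^{i_2}h_i\xi_i\le\Gamma\varepsilon_k\Big(\|w\|_{2,W}^2+\sum_{i=i_1}^{i_2+1}d_i\Big)\le\Gamma\varepsilon_k\big(m+(\varepsilon_k+|W|)\|r\|^2\big).$$

Let $\Lambda\ge1$. Every window of length at least $\Lambda\varepsilon_k$ therefore contains an interval $I_i$ with

$$\xi_i\le\Gamma_2\big(m/\Lambda+\varepsilon_k\|r\|^2\big), \tag{25}$$

where $\Gamma_2$ does not depend on $\Lambda$. Call an index good if it satisfies (25); in particular, $-1$ and $N$ are good.

For a good index, (25) bounds $m_i\le\xi_i$. Every other index lies in a maximal window without good indices. This window is shorter than $\Lambda\varepsilon_k$, and both neighboring indices are good, so (24) bounds $m_i$ there. Consequently,

$$m\le\Gamma_3\big(m/\Lambda+\Lambda\varepsilon_k\|r\|^2\big)$$

with $\Gamma_3\ge1$ independent of $\Lambda$. The choice $\Lambda=2\Gamma_3$ gives the first inequality in (22), and (24) gives the second. □

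## 5 Proof of the error estimates

We combine Lemma 4 with the contraction argument for generalized equations (cf. [9, 12, 26]). Inserting plain interpolants into (8) would leave a penalty residual of size $\delta_s/h_i$. We avoid this loss by building the penalty into the approximation of the multiplier.

*Proof of Theorem 1* We translate $z$ so that $\hat z(0)=0$.

*Consistency.* Let $\bar z=\mathcal I\hat z$ and $\bar u=\mathcal I\hat u$. Define $\bar\lambda\in\mathcal V$ by

$$\bar\lambda_i^+=\hat\lambda(t_i)+\kappa[\bar z]_i,\qquad\int_{I_i}(\bar\lambda-\hat\lambda)^\top q\,dt=0\quad\text{for }\deg q\le s-2 .$$

These conditions are uniquely solvable because Legendre polynomials do not vanish at the end points. Since $|[\bar z]_i|\le\Gamma\delta_s$, the triple $\bar w=(\bar z,\bar u,\bar\lambda)$ satisfies $\|\bar w-\hat w\|_\infty\le\Gamma\delta_s$. Let $\Pi$ be the $L_2$ projection onto $\mathcal V$. From (7), integration by parts, and (5), we obtain for all $v\in\mathcal V$

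$$\langle EDv,\bar\lambda\rangle=\langle\Pi\nabla_z\mathcal H[\cdot],v\rangle+\nabla\varphi[1]^\top Ev(1)+\kappa\mathcal J(\bar z,v).$$

It follows that $w=(z,u,\lambda)=\bar w+e$ solves (8) if and only if $e=(e_z,e_u,e_\lambda)$ satisfies $e=\mathcal S(r(e))$, where

$$
\begin{aligned}
r_1(e)&=\mathcal I\big(F(\cdot,z,u)-F_ze_z-F_ue_u\big)-ED\bar z,\\
r_2(e)&=\mathcal I\big(\nabla_z\mathcal H(\cdot,w)-\nabla^2_{zw}\mathcal H[\cdot]\,e\big)-\Pi\nabla_z\mathcal H[\cdot],\\
r_3(e)&=\mathcal I\big(\nabla_u\mathcal H(\cdot,w)-\nabla_u\mathcal H[\cdot]-\nabla^2_{uw}\mathcal H[\cdot]\,e\big),\\
r_4(e)&=\nabla\varphi(Ez(1))-\nabla\varphi[1]-\nabla^2\varphi[1]\,Ee_z(1).
\end{aligned}
$$

On $I_i$, the function $ED\bar z$ is the derivative of the polynomial that interpolates $E\hat z$ at $t_i,t_i^1,\dots,t_i^s$. Hence $r_1(0)$ is the image of $\frac d{dt}E\hat z=F[\cdot]$ under a linear operator. This operator is bounded in $L_\infty(I_i)$ independently of $h_i$ and annihilates polynomials of degree less than $s$. The same is true of $\mathcal I-\Pi$. Therefore $\|r(0)\|\le\Gamma\delta_s$.

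*Existence.* For small $\epsilon>0$, the map $r$ has Lipschitz constant at most $\Gamma(\epsilon+\delta_s)$ on the ball $\|e\|_\infty\le\epsilon$. Recall that $\delta_s\le\delta_1\le\eta$. Choosing first $\epsilon$ and then $\eta$ small, we see from Lemma 4 that $\mathcal S\circ r$ is a contraction of this ball with constant $1/2$. Its fixed point satisfies $\|e\|_\infty\le\Gamma\delta_s$. Thus $w_h=\bar w+e$ solves (8) and satisfies (10).

*Local optimality.* At the nodes, the linearizations at $w_h$ and $\hat w$ differ by $O(\delta_s)$. By Lemma 1 and the implicit function theorem, the discrete state is a $C^2$ function of the control near $u_h$. Its derivative in a direction $u$ differs from the function $v$ of Lemma 2 by at most $\Gamma\delta_s\|u\|_2$ in $\|\cdot\|_{\mathcal V}$. The second derivative of the reduced objective is the Hessian of $\mathcal L_h$ on these tangent directions, so it is at least $(\gamma/2-\Gamma\delta_s)\|u\|_2^2$. Together with (8) and the convexity of $U$, this shows that $(z_h,u_h)$ is a strict local minimizer.

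*Objective value.* We have $C_h=\mathcal L_h(w_h)$. Apply the trapezoidal rule to the derivative of $\tau\mapsto\mathcal L_h(\bar w+\tau e)$. It is exact for the terms containing $D$ and $\mathcal J$, so

$$\mathcal L_h(w_h)-\mathcal L_h(\bar w)=\tfrac12\langle\nabla_u\mathcal H[\cdot],e_u\rangle+\tfrac12\langle\nabla_u\mathcal H(\cdot,w_h),e_u\rangle+O(\delta_s^2).$$

By (5) and (8), the first product is non-negative and the second is non-positive. They differ by $O(\delta_s^2)$, so both are $O(\delta_s^2)$. Furthermore,

$$\mathcal L_h(\bar w)-\hat C=\tfrac\kappa2\mathcal J(\bar z,\bar z)+\Big(Q_h(f_0[\cdot])-\int_0^1f_0[t]\,dt\Big)+\langle r_1(0),\bar\lambda\rangle .$$

The first two terms are bounded by $\Gamma N\delta_s^2$ and $\Gamma\delta_{2s-1}$.

For the third, expand $\bar\lambda=\sum_{k<s}q_k$ on $I_i$ in Legendre polynomials. Then $\|q_k\|_{\infty,I_i}\le\Gamma\delta_k$. Integration by parts shows that the contribution of $q_k$ is the quadrature error of $\frac d{dt}(q_k^\top E\hat z)$ on $I_i$. This is a linear functional of $F[\cdot]$ with norm at most $\Gamma h_i\delta_k$, and it vanishes on polynomials of degree at most $2s-2-k$. It is therefore bounded by $\Gamma h_i\delta_k\delta_{2s-1-k}$. Summation proves (11). □

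Corollary 2 follows from Theorem 1 and the estimates in Appendix 1.

## 6 The scalar example

*Proof of Theorem 3* Stability holds with $X=1$. For $\varepsilon=0$ we have $y=u$, and the solution is zero. Let $0<\varepsilon\le1/(10\vartheta)$, so that $\varepsilon|\dot p|\le1/2$. If $y(0)=0$ and $\varepsilon\dot y=u-y$, then $\|y\|_2\le\|u\|_2$. As $p(1)=0$,

$$\mathcal P(y,u)=\int_0^1u^2+\varepsilon p\,\tfrac d{dt}(y^2)\,dt=\int_0^1u^2-\varepsilon\dot p\,y^2\,dt\ge\tfrac12\|u\|_2^2 .$$

Hence the problem is strongly convex in $u$. Its optimality system is equivalent to $\lambda=-u-py$ and

$$y(t)=y^0e^{-t/\varepsilon}+\frac1\varepsilon\int_0^te^{-(t-\tau)/\varepsilon}u(\tau)\,d\tau,\qquad u(t)=\int_t^1e^{-(\tau-t)/\varepsilon}\dot p(\tau)y(\tau)\,d\tau .$$

In the norm $\sup_te^{t/(4\varepsilon)}|\cdot|$, the two integral operators have norms at most $4/3$ and $2/5$. Therefore $|y|+|u|\le\Gamma e^{-t/(4\varepsilon)}$. Repeated differentiation of $\varepsilon\dot y=u-y$ and $\varepsilon\dot u=u-\varepsilon\dot py$ gives (12) with $\beta=1/4$. This proves the assertions about $(\mathrm P_\varepsilon)$.

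The problem (DOCP) minimizes a quadratic function on a non-empty affine space. It thus suffices to find, for $y^0=0$, a feasible point with negative objective value. We denote twice this value by $\mathcal Q$.

*Part (i).* Let $\mathbf 1=(1,\dots,1)^\top$ and $|Y|_b^2=\sum_jb_jY_j^2$. The feasible points are parametrized by arbitrary vectors $k_i\in\mathbb R^s$ through

$$y_0=0,\qquad y_{i+1}=y_i+b^\top k_i,\qquad Y_i=y_i\mathbf 1+Ak_i,\qquad G_i=\frac\varepsilon hk_i .$$

The stage states are $Y_i$ and the stage controls are $Y_i+G_i$. Thus

$$\mathcal Q=h\sum_i\Big(|Y_i+G_i|_b^2+2\sum_jb_j\,p(t_i^j)\,Y_{ij}G_{ij}\Big).$$

The stability function $R(\zeta)=1+\zeta b^\top(I-\zeta A)^{-1}\mathbf 1$ satisfies $R(\zeta)=1+\zeta+O(\zeta^2)$. So $|R|-1$ changes sign at zero, and it must change sign again at another point of the real projective line. We construct a negative direction from that point.

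*Case 1: $\omega:=R(\zeta)\in\{-1,1\}$ for some real $\zeta\ne0$.* Normalize $(1,(I-\zeta'A)^{-1}\mathbf 1)$ and take an accumulation point as $\zeta'\to\zeta$. This gives $(y^*,Y^*)\neq0$ with

$$Y^*=y^*\mathbf 1+\zeta AY^*,\qquad\omega y^*=y^*+\zeta b^\top Y^* .$$

In particular $Y^*\ne0$. Let $\phi\in C_c^\infty(0,1)$, $\phi\neq0$, and choose $\varepsilon=h/|\zeta|$ and

$$k_i=\omega^i\phi(t_i)\zeta Y^*+\omega^{i+1}\big(\phi(t_{i+1})-\phi(t_i)\big)y^*\mathbf 1 .$$

Then $y_i=\omega^i\phi(t_i)y^*$, $Y_i=\omega^i\phi(t_i)Y^*+O(h)$, and $G_i=\operatorname{sign}(\zeta)Y_i+O(h)$. As $h\to0$,

$$\mathcal Q\to|Y^*|_b^2\int_0^1(4+2p)\phi^2dt\quad\text{if }\zeta>0,\qquad\mathcal Q\to-2|Y^*|_b^2\int_0^1p\,\phi^2dt\quad\text{if }\zeta<0 .$$

Since $p<-2$ near zero and $p>0$ on $(1/3,1)$, a suitable $\phi$ makes the limit negative.

*Case 2: there is no such $\zeta$.* Then $|R|>1$ on $(0,\infty)$ and $|R|<1$ on $(-\infty,0)$, so $|R(\infty)|=1$. The construction uses the undamped mode known from symmetric schemes for DAEs and oscillatory problems [2, 3]. As $\sigma\to0$,

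$$\psi(\sigma):=\log|R(1/\sigma)|=\alpha\sigma^m(1+O(\sigma)),\qquad k(\sigma):=(\sigma I-A)^{-1}\mathbf 1=\sigma^{-q}(k^*+O(\sigma)).$$

Here $\alpha>0$ and $m$ is odd, because $\psi(\sigma)$ has the sign of $\sigma$. Moreover $k^*\ne0$, and $q\ge0$ because $k(\sigma)$ cannot tend to zero. The choice $k_i=y_ik(\sigma_i)$ gives

$$Y_i=\sigma_ik_i,\qquad|y_{i+1}|=e^{\psi(\sigma_i)}|y_i| . \tag{26}$$

Set

$$\sigma_*=(3h/\alpha)^{1/m},\quad\varepsilon=h\sigma_*,\quad\nu=\sigma_*^{1-q}|k^*|_b,\quad i_0=\lceil N^{1/4}\rceil,\quad i_1=\lceil N/3\rceil .$$

Then $G_i=\sigma_*k_i$ and $h=O(\nu)$. We define $k_i$ in three ranges. All $o(1)$ terms are uniform in $i$ as $N\to\infty$.

First, let $k_i=0$ for $i<i_0-1$ and $k_{i_0-1}=3t_{i_0}\mathbf 1$. Then $y_{i_0}=3t_{i_0}$, and these steps contribute $O(ht_{i_0}^2)=O(h^{5/2})=o(\nu^2)$ to $\mathcal Q$.

Second, for $i_0\le i<i_1$ use (26) with the small positive solution of $\psi(\sigma_i)=\log(1+1/i)$. Then $|y_i|=3t_i<1$ and $\sigma_i/\sigma_*=(1+o(1))(3t_i)^{-1/m}$. In particular,

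$$1-o(1)\le\frac{\sigma_i}{\sigma_*}\le\frac{1+o(1)}{3t_i},\qquad|Y_i+G_i|_b=(\sigma_i+\sigma_*)|y_i|\,|k(\sigma_i)|_b\le(2+o(1))\nu .$$

In this range $Y_{ij}G_{ij}\ge0$ and $p(t_i^j)\le O(h)$. These steps therefore contribute at most $(4/3+o(1))\nu^2$.

Third, for $i\ge i_1$ use (26) with $\sigma_i=-\sigma_*$. Then $Y_i+G_i=0$ and $|y_i|=(1+o(1))e^{1-3t_i}$. Divided by $\nu^2$, the contribution of these steps tends to

$$-2\int_{1/3}^1p(t)e^{2-6t}dt=-2\vartheta\,\frac{(3\pi/2)(1+e^{-4})}{36+9\pi^2/4}<-0.16\,\vartheta .$$

Since $\vartheta\ge10$, we get $\limsup\mathcal Q/\nu^2\le4/3-1.6<0$. This proves (i).

*Part (ii).* Let $I_m$ be the first interval longer than $\varepsilon$. It exists because $N\varepsilon<1$, and the hypotheses give $\varepsilon\le t_m\le2/9$. Hence $p\le-\vartheta/2$ on $[0,t_m]$, and there is $l<m$ with $\tau:=t_m-t_l\in[\varepsilon,2\varepsilon)$.

Let $y\in\mathcal V$ interpolate $(t-t_l)/\tau$ on $(t_l,t_m]$ and vanish elsewhere, and put $u=y+\varepsilon Dy$. This pair is feasible, and $Q_h(y)\ge\tau/2$. On $(t_l,t_m]$ we have $Dy=1/\tau$. By (7), the restriction of $Dy$ to $I_m$ represents the functional $q\mapsto-q_m^+$. Expansion in Legendre polynomials gives

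$$\|Dy\|_{2,I_m}^2=\sum_{k<s}\frac{2k+1}{h_m}=\frac{s^2}{h_m}.$$

Elsewhere $Dy=0$. Consequently,

$$\mathcal Q\le\tau\Big(1+\frac\varepsilon\tau\Big)^2-\frac{\vartheta\varepsilon}2+\frac{s^2\varepsilon^2}{h_m}<\varepsilon\Big(\frac92-\frac\vartheta2+s^2\Big)\le0 .\qquad\square$$

For example, the implicit Euler scheme falls under Case 1 with $\varepsilon=h/2$. The implicit midpoint rule falls under Case 2 with $\varepsilon=3h^2/4$.

## 7 Conclusions

In optimal control, convergence of a Runge–Kutta scheme for index 1 DAEs does not imply uniform convergence for the neighboring stiff problems. On equidistant meshes, every consistent scheme with positive weights and independent stage controls loses coercivity for the same scalar problem. For Radau IIA, the loss is controlled by the jumps of the stage polynomials. Penalizing these jumps gives estimates of arbitrary order whose constants do not depend on the time scales, including the algebraic limit.

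The results have several limits. The layer bounds (12) are a hypothesis, which we verified only for the scalar example. The constants depend on the state dimension, so the estimates are not uniform under spatial refinement of partial differential equations. The classical order $2s-1$ is proved only for the objective value. For a fixed smooth problem, superconvergence of the states at the mesh points is known for unmodified schemes under the order conditions of [5, 11, 12, 22]; we have not established a version uniform in $E$. Uniform estimates near DAEs of higher index, such as stiff mechanical systems (cf. [6, 14]), are also not covered.

## Appendix 1: Layer-adapted meshes

We show that the mesh of Corollary 2 satisfies $h\le\Gamma/N$ and $\delta_k\le\Gamma N^{-k}$ for $1\le k\le2s-1$. The argument goes back to de Boor [8].

Since $\int_0^1\mu\,dt\le1+2n/\beta'$ and $\mu\ge1$, we have $h_i\le\int_{I_i}\mu\,dt\le\Gamma/N$. The function $\mu$ is a sum of at most $2n+1$ positive monotone functions $\mu_a$, and (12) implies $|\Phi^{(k)}|\le L\sum_a\mu_a^k$. We can therefore write $\Phi^{(k)}=\sum_a\phi_a$ with $|\phi_a|\le L\mu_a^k$.

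If $\mu_a$ is non-increasing, we integrate $\phi_a$ on $I_i$ a total of $k$ times, starting from $t_{i+1}$. Since $(\tau-t)\mu_a(\tau)\le\int_t^\tau\mu_a$ for $t\le\tau$, the result is bounded by

$$\frac L{(k-1)!}\int_t^{t_{i+1}}(\tau-t)^{k-1}\mu_a(\tau)^k\,d\tau\le\frac L{k!}\Big(\int_{I_i}\mu_a\,d\tau\Big)^k\le\Gamma N^{-k}.$$

If $\mu_a$ is increasing, we integrate from $t_i$ and obtain the same bound. The sum of these primitives differs from $\Phi$ by a polynomial of degree less than $k$, which proves the estimate for $\delta_k$.
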